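\documentclass[12pt,reqno]{amsart}

\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\sdp}{sdp}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\NS}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Order-optimal bounds for Gaussian polar rounding]
{Order-optimal bounds for Gaussian polar rounding of synchronization problems in every dimension}
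\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 60B20; Secondary 90C22, 60E15, 68W25, 68P05}
\keywords{Gaussian matrices, polar decomposition, little Grothendieck problem, synchronization, integrality gap, noise sensitivity, history independence}


\begin{abstract}
Consider least squares synchronization of $d\times d$ orthogonal or unitary matrices, a case of the little Grothendieck problem.
Gaussian polar rounding of its semidefinite relaxation has a multiplicative guarantee given by the squared average singular value of a Gaussian matrix, but this does not show that a small relaxed residual stays small after rounding.
We determine how large the true residual can be when the relaxed residual is at most $\eps\le 1/2$, up to absolute constants independent of $d$ and $\eps$.
The answer is $\eps\log(1/\eps)$ for $U(d)$ and, if $d\ge2$, for $SO(d)$, and it is $\eps\log(1/\eps)+\sqrt{\eps/d}$ for $O(d)$.
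We also give the answer for solutions of every rank $m>d$.
The lower bounds are integrality gaps.
They follow from showing that, up to an absolute factor, the polar factor is the least noise-sensitive map from Gaussian matrices to orthonormal frames that commutes with signed permutations of the rows.
The main tool is a deterministic doubling inequality for families of orthonormal frames, which also gives a lower bound of optimal order for strongly history-independent allocation of keys to slots.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Average singular value and polar rounding}

Let $\K$ be $\R$ or $\CC$, and put $\beta:=\dim_{\R}\K$.
A standard Gaussian matrix over $\K$ has independent real, or circularly symmetric complex, centered Gaussian entries of variance one.
We write $\|\cdot\|$ for the Frobenius norm.
For integers $1\le d\le m$, the set of orthonormal $d$-frames in $\K^m$ is
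\begin{equation*}
\V_{d,m}:=\{U\in\K^{d\times m}:UU^*=I_d\},
\end{equation*}
so that $\V_{d,d}$ is $O(d)$ or $U(d)$.
A matrix $X\in\K^{d\times m}$ of rank $d$ has the polar factor $\Pol(X):=(XX^*)^{-1/2}X\in\V_{d,m}$, and $\Pol(RX)=R\Pol(X)$ for $R\in\V_{d,d}$.
If $G_d$ is a standard Gaussian $d\times d$ matrix, the expected average singular value of $G_d/\sqrt d$ is
\begin{equation*}
\alpha_{\K}(d)=d^{-3/2}\,\E\tr\bigl(\Pol(G_d)^*G_d\bigr).
\end{equation*}

This constant owes its interest to registration problems such as the following.
A \emph{synchronization instance} $\mathcal I$ is a finitely supported probability distribution on triples $(i,j,R)$, where $i,j\in\{1,\dots,n\}$ and $R\in\V_{d,d}$.
Each triple asks that $U_i=RU_j$.
The \emph{residual at rank $m$} is
\begin{equation}
\res_m(\mathcal I):=\min_{U_1,\dots,U_n\in\V_{d,m}}
\frac1{2d}\,\E_{(i,j,R)}\|U_i-RU_j\|^2 .
\label{eq:res}
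\end{equation}
The case $m=d$ is the problem over the group, and the cases $m>d$ are its Burer--Monteiro relaxations \cite{BM}.
For $m\ge dn$ the value no longer depends on $m$ and is that of a semidefinite program; we denote it by $\sdp(\mathcal I)$.
Given a solution $Y_1,\dots,Y_n\in\V_{d,N}$ of this program, the \emph{polar rounding} of Bandeira, Kennedy, and Singer \cite{BKS} draws one standard Gaussian $N\times m$ matrix $Z$ and returns
\begin{equation}
U_i:=\Pol(Y_iZ).
\label{eq:rounding}
\end{equation}

Minimizing \eqref{eq:res} is the same as maximizing the positive semidefinite form $\E\|U_i+RU_j\|^2$, which is a little Grothendieck problem.
The guarantee of \cite{BKS} therefore reads
\begin{equation}
2-\res_d(\mathcal I)\ge\alpha_{\K}(d)^2\bigl(2-\sdp(\mathcal I)\bigr).
\label{eq:BKS}
\end{equation}
The dependence of this constant on $d$ is now well understood.
It increases over $\R$ and decreases over $\CC$ \cite{Hutnik1,Hutnik2,BD}, and Abreu and Patil \cite{AP} enclose $\alpha_{\CC}(d)$ tightly in every dimension.
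However, \eqref{eq:BKS} leaves room for a residual of $2(1-\alpha_{\K}(d)^2)$ even when the measurements are almost consistent, which is the usual situation in registration.
We determine the guarantee, and its dependence on the dimension, in that regime.

\subsection{Upper and lower bounds for the residual}

Define
\begin{equation*}
\Gap_{d,m}(\eps):=\sup\{\res_m(\mathcal I):\sdp(\mathcal I)\le\eps\},
\end{equation*}
where the supremum runs over instances of all sizes.
The answer is governed by the integer
\begin{equation}
q:=\beta(m-d+1),
\label{eq:q}
\end{equation}
the real codimension of the rank-deficient matrices in $\K^{d\times m}$.
Set
\begin{equation}
\Psi_{d,m}(\eps):=
\begin{cases}
\eps\log(1/\eps)+\sqrt{\eps/d}, & q=1,\\
\eps\log(1/\eps), & q=2,\\
\eps\log\bigl(2+\min\{1/\eps,\,d/q\}\bigr), & q\ge3.
\end{cases}
\label{eq:Psi}
\end{equation}
The first case is $O(d)$.
The second consists of $U(d)$ and the real problem at rank $d+1$.

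\begin{theorem}
\label{thm:main}
There are absolute constants $c,C>0$ such that, for both fields, all integers $1\le d\le m$, and all $0<\eps\le1/2$,
\begin{equation}
c\,\Psi_{d,m}(\eps)\le\Gap_{d,m}(\eps)\le C\,\Psi_{d,m}(\eps).
\label{eq:main}
\end{equation}
Polar rounding achieves the upper bound in expectation.
The lower bound holds already for instances in which every $R$ is a signed permutation matrix.
\end{theorem}

Thus no rounding of the semidefinite program has a guarantee better than that of \eqref{eq:rounding} by more than an absolute factor.
Over $U(d)$ the loss is logarithmic, uniformly in $d$.
Over $O(d)$, the square root loss familiar from Max-Cut fades at the rate $d^{-1/2}$, but a logarithmic loss remains however large $d$ is.

When $q\ge3$, the worst ratio $\res_m/\sdp$ is finite and has order $\log(2+d/q)$.
One extra column over $\CC$, or two over $\R$, therefore brings this ratio down to order $\log(2d)$.
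A ratio bounded independently of $d$ requires $m-d$ to be at least a constant fraction of $d$.

For rotations, let $\Gap^{SO}_d(\eps)$ be defined like $\Gap_{d,d}(\eps)$ over $\R$, with the same semidefinite program, but with the measurements $R$ and the unknowns $U_i$ restricted to $SO(d)$.

\begin{corollary}
\label{cor:SO}
There are absolute constants $c,C>0$ such that, for every $d\ge2$ and $0<\eps\le1/2$,
\begin{equation*}
c\,\eps\log(1/\eps)\le\Gap^{SO}_d(\eps)\le C\,\eps\log(1/\eps).
\end{equation*}
\end{corollary}

\subsection{Doubling inequality}

The logarithm that survives in high dimension comes from a statement with no Gaussian matrices in it.
Let $n\ge2d$.
Suppose that every $d$-element set $S\subset\{1,\dots,n\}$ is assigned orthonormal vectors $(u_S(i))_{i\in S}$ in $\CC^m$, in an arbitrary way.
For $1\le k\le d$, put
\begin{equation}
D_k:=\avg_{|S\setminus S'|=k}\ \sum_{i\in S\cap S'}\|u_S(i)-u_{S'}(i)\|^2 ,
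\label{eq:Dk}
\end{equation}
where $\avg$ denotes a uniform average.
This measures how far the retained vectors move when $k$ elements are exchanged.

\begin{proposition}
\label{prop:doubling}
For every such assignment and every integer $1\le k\le d/9$,
\begin{equation}
\frac{D_k}{k}-\frac{D_{2k}}{2k}\ge\frac1{48}\Bigl(1-\frac{m-d}{k}\Bigr)_+ .
\label{eq:doubling}
\end{equation}
Consequently, for every integer $1\le k\le d$,
\begin{equation}
D_k\ge\frac{k}{48}\,\log_2\frac{d}{72\,(k+m-d)} .
\label{eq:log-bound}
\end{equation}
\end{proposition}

\subsection{Noise sensitivity of the polar factor}

Let $G,\widetilde G$ be independent standard Gaussian $d\times N$ matrices, and put $G_\eps:=(1-\eps)G+\sqrt{1-(1-\eps)^2}\,\widetilde G$.
The noise sensitivity of a Borel map $F:\K^{d\times N}\to\V_{d,m}$ is
\begin{equation*}
\NS_\eps(F):=\frac1{2d}\,\E\|F(G)-F(G_\eps)\|^2 .
\end{equation*}
We call $F$ \emph{symmetric} if $F(RX)=RF(X)$ for almost every $X$ and every signed permutation matrix $R$.
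The polar factor, with $N=m$, is symmetric.
In the square case, $\alpha_{\K}(d)^2$ is the slope of $\rho\mapsto1-\NS_{1-\rho}(\Pol)$ at $\rho=0$.
The next theorem describes the other end of this curve, and Theorem~\ref{thm:main} is deduced from it.

\begin{theorem}
\label{thm:noise}
There are absolute constants $c,C>0$ with the following property.
For both fields, all $1\le d\le m$, and all $0<\eps\le1/2$, the polar factor on $\K^{d\times m}$ satisfies
\begin{equation}
\NS_\eps(\Pol)\le C\,\Psi_{d,m}(\eps),
\label{eq:noise-upper}
\end{equation}
while for every $N$ and every symmetric map $F:\K^{d\times N}\to\V_{d,m}$,
\begin{equation}
\NS_\eps(F)\ge c\,\Psi_{d,m}(\eps).
\label{eq:noise-lower}
\end{equation}
\end{theorem}

\subsection{Application to history-independent allocation}

Suppose that sets of at most $d$ keys, from a universe of at least $2d$ keys, are stored in $m$ slots with at most one key per slot.
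The allocation is \emph{strongly history independent} if it depends only on the current set and on random bits fixed in advance.
The cost of an update is the number of keys it moves.

Let $u_S(i)$ be the standard basis vector of the slot that holds key $i$ when the stored set is $S$.
A moved key contributes $2$ to the sum in \eqref{eq:Dk}.
Apply \eqref{eq:log-bound} with $k=1$ for each value of the random bits, and recall that an exchange is a deletion followed by an insertion.
It follows that some fixed update has expected cost at least
\begin{equation}
\frac1{192}\,\log_2\frac{d}{72\,(m-d+1)} .
\label{eq:allocation}
\end{equation}
If $m-d+1=\gamma m$ with $\gamma$ below an absolute constant, this has order $\log(1/\gamma)$.
It matches the expected cost achieved by the method of Berger, Kuszmaul, Polak, Tidor, and Wein \cite{BKPTW}.
The best earlier lower bound that we know of, due to Kuszmaul \cite{Kuszmaul}, matches that cost up to doubly logarithmic factors.

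\subsection{Related work}

For $d=m=1$ over $\R$, the order $\sqrt\eps$ in Theorem~\ref{thm:main} is that of Goemans and Williamson \cite{GW}, and Theorem~\ref{thm:noise} holds in exact form by Borell's inequality \cite{Borell}.
For $d=1$ and general $m$, the rounding was analyzed by Bri\"et, de Oliveira Filho, and Vallentin \cite{BOV}, and an exact form of \eqref{eq:noise-lower} was conjectured by Hwang, Neeman, Parekh, Thompson, and Wright \cite{HNPTW}.
The passage from such an inequality to an integrality gap goes back to Feige and Schechtman \cite{FS}.
Bandeira, Kennedy, and Singer \cite{BKS} construct a gap matching $\alpha_{\K}(d)^2$ for general positive semidefinite objectives.

For $d>1$, Bandeira, Singer, and Spielman \cite{BSS} bound the residual over $O(d)$ by eigenvalues of the connection Laplacian, with a factor that depends on $d$ and on the spectral gap of the underlying graph.
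Other work treats random noise around a planted solution \cite{BBS,GZ}, or the landscape of the rank $m$ problem under small noise \cite{MB}.
Theorem~\ref{thm:main} assumes nothing about the graph or the measurements.
We do not determine the best constants, and we prove no computational hardness: the lower bounds concern this relaxation.

Two devices in the lower bounds are borrowed.
Summing the defect in the quadrilateral inequality over dyadic scales is familiar from metric embeddings \cite{Enflo,NR}.
Controlling the frequency of large jumps by a maximal function follows Nguyen \cite{Nguyen}; see \cite{BBN} for the link between such jumps and topological degree.
The new step is the dimension count that forces a defect at every scale in Proposition~\ref{prop:doubling}.

\subsection{Outline of the paper}

Section~\ref{sec:frames} proves Proposition~\ref{prop:doubling}.
Section~\ref{sec:noise} combines it with estimates for small singular values and a topological argument to prove Theorem~\ref{thm:noise}.
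Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}, and Corollary~\ref{cor:SO} in Section~\ref{sec:SO}.
Throughout, $A\lesssim B$ means that $A\le CB$ with an absolute constant $C$.

\section{Orthonormal frames: doubling and iteration}
\label{sec:frames}

Let $U_S$ be the $n\times m$ matrix whose $i$th row is $u_S(i)$ for $i\in S$ and is zero otherwise.
Then $U_SU_S^*$ is the coordinate projection onto $S$, and
\begin{equation}
\avg_{|S\setminus S'|=k}\|U_S-U_{S'}\|^2=D_k+2k .
\label{eq:full-distance}
\end{equation}
We also use the fact that ten vectors $x_1,\dots,x_{10}$ with mean $\bar x$ satisfy
\begin{equation}
\avg_{b\ne c}\|x_b-x_c\|^2=\frac29\sum_{b=1}^{10}\|x_b-\bar x\|^2 .
\label{eq:variance}
\end{equation}

\subsection{Mixed differences and proof of (\ref{eq:doubling})}

Fix $k\le d/9$.
Choose a set $T\subset\{1,\dots,n\}$ with $d+2k$ elements, and disjoint subsets $A_0,A_1,\dots,A_{10}$ of $T$ with $k$ elements each.
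This is possible because $11k\le d+2k\le n$.
For distinct $a,b\in\{0,\dots,10\}$, write
\begin{equation*}
U_{ab}=U_{ba}:=U_{T\setminus(A_a\cup A_b)} .
\end{equation*}
For distinct $a,b,c\in\{1,\dots,10\}$, define the mixed difference
\begin{equation*}
B_{abc}:=U_{0b}-U_{0c}+U_{ac}-U_{ab} .
\end{equation*}

\begin{lemma}
\label{lem:mixed}
For every choice of $T,A_0,\dots,A_{10}$,
\begin{equation}
\avg_{a,b,c}\|B_{abc}\|^2\ge\frac{(d+k-m)_+}{12}.
\label{eq:mixed}
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the space of vectors $v\in\CC^n$ that are supported on $T\setminus A_0$ and satisfy $\sum_{b=1}^{10}U_{0b}^*v=0$.
These are $m$ linear conditions on $d+k$ coordinates, so $\dim\mathcal K\ge(d+k-m)_+$.

Fix a unit vector $v\in\mathcal K$ and put $f_{ab}:=U_{ab}^*v$.
Then $\|f_{ab}\|^2$ is the mass of $v$ on $T\setminus(A_a\cup A_b)$, and in particular $\|f_{ab}\|\le1$.
Since $v$ vanishes on $A_0$ and the sets $A_b$ are disjoint, $\sum_{b=1}^{10}\|f_{0b}\|^2\ge9$.
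The vectors $f_{0b}$ have mean zero, so \eqref{eq:variance} gives
\begin{equation}
\avg_{b\ne c}\|f_{0b}-f_{0c}\|^2\ge2 .
\label{eq:first-term}
\end{equation}

For $1\le b\le10$, let $h_b$ be the sum of $f_{ab}$ over $a\in\{1,\dots,10\}\setminus\{b\}$.
Thus $h=Lf$, where $L$ is the $10\times45$ vertex--edge incidence matrix of the complete graph on $\{1,\dots,10\}$.
We have $LL^{\mathsf T}=8I+J$, where $J$ is the all-ones matrix.
Hence $L$, followed by subtraction of the mean, has operator norm $\sqrt8$, and $\sum_b\|h_b-\bar h\|^2\le8\cdot45$.
By \eqref{eq:variance},
\begin{equation}
\avg_{b\ne c}\Bigl\|\frac{h_b-h_c}{8}\Bigr\|^2\le\frac29\cdot\frac{360}{64}=\frac54 .
\label{eq:second-term}
\end{equation}

The terms $f_{cb}=f_{bc}$ cancel in $h_b-h_c$.
Averaging over the eight indices $a\in\{1,\dots,10\}\setminus\{b,c\}$ therefore gives
\begin{equation*}
\avg_a B_{abc}^*v=(f_{0b}-f_{0c})-\frac{h_b-h_c}{8}.
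\end{equation*}
Jensen's inequality in $a$ and the triangle inequality in $(b,c)$, with \eqref{eq:first-term} and \eqref{eq:second-term}, yield
\begin{equation*}
\avg_{a,b,c}\|B_{abc}^*v\|^2\ge\Bigl(\sqrt2-\frac{\sqrt5}{2}\Bigr)^2
=\frac{13}{4}-\sqrt{10}>\frac1{12}.
\end{equation*}
Summing over an orthonormal basis of $\mathcal K$ proves \eqref{eq:mixed}.
\end{proof}

Any four points of a Hilbert space satisfy
\begin{equation*}
\|x_1-x_2+x_3-x_4\|^2
=\sum_{l=1}^4\|x_l-x_{l+1}\|^2-\|x_1-x_3\|^2-\|x_2-x_4\|^2,
\qquad x_5:=x_1 .
\end{equation*}
Apply this identity to $(U_{0b},U_{0c},U_{ac},U_{ab})$, and choose $T,A_0,\dots,A_{10}$ uniformly at random.
Each side then corresponds to a uniform pair of sets with $|S\setminus S'|=k$, and each diagonal to a uniform pair with $|S\setminus S'|=2k$.
By \eqref{eq:full-distance} and Lemma~\ref{lem:mixed},
\begin{equation*}
4D_k-2D_{2k}=4(D_k+2k)-2(D_{2k}+4k)\ge\frac{(d+k-m)_+}{12}.
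\end{equation*}
Division by $4k$ gives \eqref{eq:doubling}.

\subsection{Iteration and proof of (\ref{eq:log-bound})}

Apply \eqref{eq:doubling} to $2^jk$ for all $j\ge0$ with $2^jk\le d/9$, and add the results.
The left sides telescope to at most $D_k/k$.
On the right, keep only the indices with $2^jk\ge k+m-d$.
Their number is at least $\log_2\frac{d}{9(k+m-d)}-1$, and the sum of $(m-d)/(2^jk)$ over them is at most $2$.
Hence
\begin{equation*}
\frac{D_k}{k}\ge\frac1{48}\Bigl(\log_2\frac{d}{9(k+m-d)}-3\Bigr),
\end{equation*}
which is \eqref{eq:log-bound}.
This proves Proposition~\ref{prop:doubling}.

\section{Proof of Theorem~\ref{thm:noise}}
\label{sec:noise}

We first show that noise spread unevenly over the rows is dominated by uniform noise.
The upper bound is then obtained by smoothing the polar factor near the rank-deficient matrices.
For the lower bound we use two kinds of uneven noise.
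Resampling whole rows brings in Proposition~\ref{prop:doubling}.
Perturbing a single row detects a topological obstruction, which is needed only when $q\le2$ and $\eps\le1/d$.

\subsection{Hermite weights and uneven noise}

Let $F:\K^{d\times N}\to\V_{d,m}$ be symmetric.
Expand $F=\sum_{\mathbf k}F_{\mathbf k}$ in Hermite polynomials, where $\mathbf k=(k_1,\dots,k_d)$ and $k_i$ is the total degree in the real coordinates of row $i$.
The weights $w_{\mathbf k}:=d^{-1}\E\|F_{\mathbf k}(G)\|^2$ sum to one.
By symmetry they are invariant under permutations of $\mathbf k$, and $w_{\mathbf 0}=0$ because $F$ is odd.

We say that $G'$ has \emph{row correlations} $\rho_1,\dots,\rho_d\in[0,1]$ with $G$ if its rows are $\rho_ig_i+\sqrt{1-\rho_i^2}\,\tilde g_i$, where $g_i$ and $\tilde g_i$ are the rows of $G$ and $\widetilde G$.
Mehler's formula gives, with $0^0:=1$,
\begin{equation}
\frac1{2d}\,\E\|F(G)-F(G')\|^2=\sum_{\mathbf k}w_{\mathbf k}\Bigl(1-\prod_{i=1}^d\rho_i^{k_i}\Bigr).
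\label{eq:mehler}
\end{equation}
With $|\mathbf k|:=\sum_ik_i$, define
\begin{equation*}
M_F(t):=\sum_{\mathbf k}w_{\mathbf k}\min\{1,t|\mathbf k|\},\qquad t\ge0 .
\end{equation*}
This function is concave and nondecreasing, and $M_F(t)/t$ is nonincreasing.
For $0\le t\le1$, the identity $w_{\mathbf 0}=0$ and \eqref{eq:mehler} give
\begin{equation}
M_F(t)\ge t,\qquad \tfrac12M_F(t)\le\NS_t(F)\le M_F(t).
\label{eq:M-basic}
\end{equation}
It therefore suffices to prove Theorem~\ref{thm:noise} for $M_F(\eps)$.

\begin{lemma}
\label{lem:uneven}
If $G'$ has row correlations $\rho_i\in[0,1]$ with $G$, and $\sum_i(1-\rho_i)\le dt$, then
\begin{equation*}
\frac1{2d}\,\E\|F(G)-F(G')\|^2\le M_F(t).
\end{equation*}
\end{lemma}

\begin{proof}
We have $1-\prod_i\rho_i^{k_i}\le\min\{1,\sum_ik_i(1-\rho_i)\}$.
By concavity, the average of the right side over all permutations of $\mathbf k$ is at most $\min\{1,t|\mathbf k|\}$.
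Now use \eqref{eq:mehler} and the invariance of the weights.
\end{proof}

\subsection{Small singular values and proof of (\ref{eq:noise-upper})}

In this subsection $G$ is a standard Gaussian $d\times m$ matrix.
Multiply its singular values by $\sqrt m$ and label the results in increasing order as
\begin{equation*}
s_{m-d+1}\le\dots\le s_m .
\end{equation*}
The smallest index $p$ then satisfies $\beta p=q$.
The following estimate is standard, and we recall the argument of \cite{Edelman,CD}.

\begin{lemma}
\label{lem:small}
There is an absolute constant $C_0\ge2$ such that, for $m-d+1\le p\le m$ and $t>0$,
\begin{equation}
\Prob(s_p\le t)\le(C_0t/p)^{\beta p}.
\label{eq:small}
\end{equation}
\end{lemma}

\begin{proof}
Let $H$ consist of the first $r:=m-p+1$ rows of $G$.
By interlacing, $s_p/\sqrt m$ is at least the least singular value of $H$.
Put $\kappa:=\beta/2$.
The eigenvalues of $\kappa HH^*$ have joint density \cite[Chapters~3 and~4]{Forrester}
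\begin{equation*}
\frac1{Z_{r,m}}\prod_{j}x_j^{\kappa p-1}e^{-x_j}\prod_{i<j}|x_i-x_j|^{2\kappa},
\qquad
Z_{r,m}=\prod_{j=1}^r\frac{\Gamma(1+\kappa j)\,\Gamma(\kappa(m-r+j))}{\Gamma(1+\kappa)} .
\end{equation*}
If $x_1$ is the least eigenvalue, then $|x_j-x_1|\le x_j$.
The density of the least eigenvalue is therefore at most $r\,x^{\kappa p-1}Z_{r-1,m+1}/Z_{r,m}$, and its distribution function is at most
\begin{equation*}
\frac{\Gamma(\kappa)\,\Gamma(\kappa r+\kappa p)}{\Gamma(\kappa r)\,\Gamma(\kappa p+1)\,\Gamma(\kappa p+\kappa)}\,x^{\kappa p}
\le\Bigl(\frac{Cmx}{p^2}\Bigr)^{\kappa p}.
\end{equation*}
Here we used $\Gamma(a+b)/\Gamma(a)\le(a+b)^b$, the equality $r+p=m+1$, and Stirling's formula.
Taking $x=\kappa t^2/m$ proves \eqref{eq:small}.
\end{proof}

For $\lambda>0$, put
\begin{equation*}
I_p(\lambda):=\E\max\{s_p,\lambda\}^{-2}=\int_\lambda^\infty2t^{-3}\,\Prob(s_p\le t)\,dt .
\end{equation*}
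Always $I_p(\lambda)\le\lambda^{-2}$, and Lemma~\ref{lem:small} gives
\begin{equation}
I_p(\lambda)\lesssim
\begin{cases}
1/\lambda, & \beta p=1,\\
\log(2+1/\lambda), & \beta p=2,\\
p^{-2}, & \beta p\ge3 .
\end{cases}
\label{eq:Ip}
\end{equation}

Let $\eta:=\lambda/\sqrt m$ and $f(\sigma):=\min\{1,\sigma/\eta\}$.
Let $\phi(X)$ be obtained from $X$ by applying $f$ to its singular values.
This is the metric projection of $X/\eta$ onto the unit ball of the operator norm, so $\phi$ is Lipschitz.
Moreover,
\begin{equation}
\|\Pol(G)-\phi(G)\|^2\le\#\{p:s_p\le\lambda\}.
\label{eq:approx}
\end{equation}
At almost every $X$, work in bases in which $X$ is diagonal with entries $\sigma_1<\dots<\sigma_d$.
The Daleckii--Krein formula \cite[Theorem~V.3.3]{Bhatia}, applied to the Hermitian dilation of $X$ and the odd extension of $f$, shows that the derivative of $\phi$ in the direction $E$ has $(i,j)$ entry
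\begin{equation*}
\frac{f(\sigma_i)-f(\sigma_j)}{\sigma_i-\sigma_j}\cdot\frac{E_{ij}+\overline{E_{ji}}}{2}
+\frac{f(\sigma_i)+f(\sigma_j)}{\sigma_i+\sigma_j}\cdot\frac{E_{ij}-\overline{E_{ji}}}{2}
\end{equation*}
for $j\le d$, where the first quotient means $f'(\sigma_i)$ if $i=j$.
For $j>d$ the entry is $f(\sigma_i)E_{ij}/\sigma_i$.
Since $f$ is concave and nondecreasing with $f(0)=0$, both quotients lie between $0$ and $2/\max\{\sigma_i,\sigma_j,\eta\}$.
Charging each pair $(i,j)$ to its larger index, we find that the sum of the squared norms of all real partial derivatives satisfies
\begin{equation}
\|\nabla\phi(X)\|^2\lesssim\sum_{i=1}^d\frac{i+m-d}{\max\{\sigma_i,\eta\}^2}.
\label{eq:gradient}
\end{equation}
The Hermite components of $\phi$ obey $\sum_{\mathbf k}|\mathbf k|\,\E\|\phi_{\mathbf k}(G)\|^2\le\E\|\nabla\phi(G)\|^2$.
Writing $\Pol=(\Pol-\phi)+\phi$ and using \eqref{eq:approx} and \eqref{eq:gradient}, we obtain
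\begin{align}
d\,M_{\Pol}(\eps)
&\le2\,\E\|\Pol(G)-\phi(G)\|^2+2\eps\,\E\|\nabla\phi(G)\|^2\notag\\
&\lesssim\sum_{p=m-d+1}^m\bigl\{\Prob(s_p\le\lambda)+\eps m\,p\,I_p(\lambda)\bigr\}.
\label{eq:master}
\end{align}
It remains to choose $\lambda$.

\emph{Case 1: $\eps d\ge q$.}
Then $m\le2d$, and we take $\lambda=\eps d\ge1$.
Each term of \eqref{eq:master} with $p\le2C_0\lambda$ is $O(1)$, because $I_p(\lambda)\le\lambda^{-2}$.
Each remaining term is $O(2^{-p}+\eps d/p)$, by \eqref{eq:small} and \eqref{eq:Ip}.
Thus $M_{\Pol}(\eps)\lesssim\eps\log(1/\eps)$, which is at most $\Psi_{d,m}(\eps)$ since $1/\eps\le d/q$.

\emph{Case 2: $\eps d<q$ and $q\ge3$.}
Letting $\lambda\to0$ gives
\begin{equation*}
M_{\Pol}(\eps)\lesssim\eps\,\frac md\sum_{p=m-d+1}^m\frac1p\lesssim\eps\log(2+d/q)=\Psi_{d,m}(\eps).
\end{equation*}
For the second inequality, compare the sum with an integral if $m\le2d$, and bound it by $2d/m$ otherwise.

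\emph{Case 3: $\eps d<q\le2$.}
Again $m\le2d$, and we take $\lambda=\sqrt{\eps d}<2$.
By \eqref{eq:small}, $\Prob(s_p\le\lambda)\le(\lambda/2)^q(2C_0/p)^{\beta p}$, so these probabilities sum to $O(\lambda^q)$.
With \eqref{eq:Ip}, this gives
\begin{equation*}
d\,M_{\Pol}(\eps)\lesssim\lambda^q+\lambda^2\log(2+1/\lambda)+\lambda^2\log(2d).
\end{equation*}
Both logarithms are $O(\log(1/\eps))$, since $1/\lambda\le\eps^{-1/2}$ and $d<2/\eps$.
Division by $d$ completes the proof of \eqref{eq:noise-upper}.

\subsection{Perturbing one row}

In this subsection $q\in\{1,2\}$.
Let $Q:=\diag(-1,1,\dots,1)$ have size $d$, and let $\mathbb S^q$ be the unit sphere of $\R^{q+1}$.

\begin{lemma}
\label{lem:topology}
No continuous map $f:\mathbb S^q\to\V_{d,m}$ satisfies $f(-y)=Qf(y)$ for all $y$.
\end{lemma}

\begin{proof}
If $m=d$, then $q=\beta$, and $\det f$ would be a continuous odd map from $\mathbb S^q$ to $\mathbb S^{q-1}$.
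This contradicts the Borsuk--Ulam theorem.

Otherwise $\K=\R$, $m=d+1$, and $q=2$.
Append to $f(y)$ the unique last row that produces a matrix $\hat f(y)\in SO(d+1)$.
Then $\hat f(-y)=\widehat Q\hat f(y)$, where $\widehat Q=\diag(-1,1,\dots,1,-1)$ is a rotation by $\pi$ in one plane.
Since $\mathbb S^2$ is simply connected, $\hat f$ lifts to a continuous map $\tilde f$ into the double cover $\mathrm{Spin}(d+1)$.
The product $\tilde f(-y)\tilde f(y)^{-1}$ is a lift of $\widehat Q$ that depends continuously on $y$, so it is a constant $\delta$.
Replacing $y$ by $-y$ gives $\delta^2=1$.
But the two lifts of $\widehat Q$ are the Clifford products $\pm e_1e_{d+1}$, and both have square $-1$.
\end{proof}

For $\theta\in\R$, let $G^{\theta}$ be the matrix $G$ with its first row replaced by $g_1\cos\theta+\tilde g_1\sin\theta$.

\begin{lemma}
\label{lem:one-row}
For every symmetric map $F$ and every $0<\theta\le1$,
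\begin{equation}
\E\|F(G)-F(G^\theta)\|^2\gtrsim
\begin{cases}
\theta, & q=1,\\
\theta^2\log(2/\theta), & q=2 .
\end{cases}
\label{eq:one-row}
\end{equation}
\end{lemma}

\begin{proof}
We first show that, for all $0<\theta\le1$,
\begin{equation}
\Prob\bigl(\|F(G)-F(G^\theta)\|\ge1/2\bigr)\gtrsim\theta^q .
\label{eq:jump}
\end{equation}
Let $z_1,\dots,z_{q+2}$ be standard Gaussian rows, independent of each other and of $G$.
For $y\in\mathbb S^{q+1}$, let $f(y)$ be the value of $F$ at the matrix with rows $\sum_ay_az_a,g_2,\dots,g_d$.
If the angle between $y$ and $y'$ is $\theta$, then $(f(y),f(y'))$ has the law of $(F(G),F(G^\theta))$.

Take a centrally symmetric triangulation of the equator $\mathbb S^q$ with $O(\theta^{-q})$ edges, each of angular length at most $\theta$.
A regular subdivision of the boundary of the cross-polytope, projected radially, will do.
Almost surely $f(-y)=Qf(y)$ at every vertex.
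For each edge, choose a point of $\mathbb S^{q+1}$ at angle exactly $\theta$ from both endpoints; there is one on the meridian through the midpoint of the edge.
This gives $O(\theta^{-q})$ pairs of points at angle $\theta$.

Suppose that $f$ changes by less than $1/2$ across every one of these pairs.
Then it changes by less than $1$ along each edge.
Interpolate the values at the vertices affinely on each simplex.
Every interpolated matrix is at distance less than $1$ from an element of $\V_{d,m}$, so it has rank $d$.
Taking polar factors produces a map forbidden by Lemma~\ref{lem:topology}.
Hence almost surely some pair has a change of at least $1/2$, and a union bound proves \eqref{eq:jump}.
This settles the case $q=1$.

Let $q=2$, and put $\xi_l:=\|F(G^{l\theta})-F(G^{(l-1)\theta})\|$ for $l\ge1$.
This sequence is stationary, because rotations preserve the law of $(g_1,\tilde g_1)$.
The dominated ergodic theorem \cite[Section~1.6]{Krengel} states that $\xi^*:=\sup_{r\ge1}r^{-1}(\xi_1+\dots+\xi_r)$ satisfies $\E(\xi^*)^2\le4\,\E\xi_1^2$.
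Since $\|F(G)-F(G^{2^j\theta})\|\le2^j\xi^*$, inequality \eqref{eq:jump} at the angle $2^j\theta$ gives
\begin{equation*}
4^{-j}\,\Prob(\xi^*\ge2^{-j-1})\gtrsim\theta^2
\qquad\text{for all $j\ge0$ with $2^j\theta\le1$}.
\end{equation*}
We sum over these $j$ and use $\sum_{j\ge0}4^{-j}\mathbf 1\{\xi^*\ge2^{-j-1}\}\le\frac{16}{3}(\xi^*)^2$.
The result is $\E\xi_1^2\gtrsim\theta^2\log(2/\theta)$.
\end{proof}

\subsection{Proof of (\ref{eq:noise-lower})}

\emph{Step 1.}
Let $q$ be arbitrary, and draw independent standard Gaussian rows $g_1,\dots,g_{2d}$.
For a $d$-element set $S\subset\{1,\dots,2d\}$, apply $F$ to the matrix with rows $(g_i)_{i\in S}$, and let $u_S(i)$ be the output row in the position occupied by $g_i$.
Since $F$ is symmetric, almost surely $u_S(i)$ does not depend on the order in which $S$ is listed.

If $|S\setminus S'|=k$, list the common elements first in both sets.
The two input matrices then have $d-k$ row correlations equal to $1$ and $k$ equal to $0$.
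Lemma~\ref{lem:uneven} gives $\E D_k\le2d\,M_F(k/d)$.
Take $k=\lceil\eps d\rceil$, so that $k+m-d\le\eps d+q$.
Since $M_F(t)/t$ is nonincreasing, \eqref{eq:log-bound} yields
\begin{equation*}
\frac{M_F(\eps)}{\eps}\ge\frac{M_F(k/d)}{k/d}\ge\frac1{96}\log_2\frac{1}{72\,(\eps+q/d)} .
\end{equation*}
Also $M_F(\eps)/\eps\ge1$ by \eqref{eq:M-basic}.
Together these give
\begin{equation}
M_F(\eps)\gtrsim\eps\log\bigl(2+\min\{1/\eps,\,d/q\}\bigr).
\label{eq:bulk-lower}
\end{equation}
This proves \eqref{eq:noise-lower} for $q\ge3$.
It also proves it when $q\le2$ and $\eps d>1$, because then $d/q>1/(2\eps)$ and $\sqrt{\eps/d}<\eps$.

\emph{Step 2.}
Let $q\le2$ and $\eps d\le1$, and put $\theta:=\sqrt{\eps d}$.
Since $1-\cos\theta\le\eps d$, Lemmas~\ref{lem:uneven} and~\ref{lem:one-row} give
\begin{equation*}
M_F(\eps)\gtrsim\sqrt{\eps/d}\quad(q=1),
\qquad
M_F(\eps)\gtrsim\eps\log\frac1{\eps d}\quad(q=2).
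\end{equation*}
The first bound implies the second, because $\log x\le2\sqrt x$.
On the other hand, \eqref{eq:bulk-lower} gives $M_F(\eps)\gtrsim\eps\log d$.
Adding these estimates and using $\log\frac1{\eps d}+\log d=\log\frac1\eps$ proves \eqref{eq:noise-lower}, and with it Theorem~\ref{thm:noise}.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:main}

The analysis of the rounding reduces to a single pair of frames.
In the next lemma, $M_{\Pol}$ refers to the polar factor on $\K^{d\times m}$.

\begin{lemma}
\label{lem:pair}
Let $Y,Y'\in\V_{d,N}$, put $t:=\|Y-Y'\|^2/(2d)$, and let $Z$ be a standard Gaussian $N\times m$ matrix.
Then
\begin{equation*}
\frac1{2d}\,\E\|\Pol(YZ)-\Pol(Y'Z)\|^2\le8t+2M_{\Pol}(t).
\end{equation*}
\end{lemma}

\begin{proof}
Take a singular value decomposition $Y(Y')^*=V\diag(\rho_1,\dots,\rho_d)W^*$.
Then $\rho_i\in[0,1]$, and $G:=V^*YZ$ and $G':=W^*Y'Z$ are distributed as standard Gaussian matrices with row correlations $\rho_i$.
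Since $\sum_i\rho_i\ge\Real\tr(Y(Y')^*)=d(1-t)$,
\begin{equation*}
\|V^*Y-W^*Y'\|^2=2\sum_i(1-\rho_i)\le2dt .
\end{equation*}
Consequently,
\begin{equation*}
\|V-W\|=\|V^*Y'-W^*Y'\|\le\|Y'-Y\|+\|V^*Y-W^*Y'\|\le2\sqrt{2dt}.
\end{equation*}
Finally, $\Pol(YZ)-\Pol(Y'Z)=V\Pol(G)-W\Pol(G')$ has norm at most $\|V-W\|+\|\Pol(G)-\Pol(G')\|$.
Square this bound and apply Lemma~\ref{lem:uneven}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\sdp(\mathcal I)\le\eps$, and round an optimal solution by \eqref{eq:rounding}.
For each triple $(i,j,R)$ we have $RU_j=\Pol(RY_jZ)$, so Lemma~\ref{lem:pair} applies to $Y_i$ and $RY_j$.
Since $M_{\Pol}$ is concave and nondecreasing, the expected residual of the output is at most
\begin{equation*}
8\eps+2M_{\Pol}(\eps)\le10M_{\Pol}(\eps)\lesssim\Psi_{d,m}(\eps),
\end{equation*}
by \eqref{eq:M-basic} and \eqref{eq:noise-upper}.
This proves the upper bound.

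For the lower bound, fix $N\ge d$ and $\delta>0$.
The signed permutation matrices form a finite group that acts freely and isometrically on the compact space $\V_{d,N}$.
We can therefore choose nonempty Borel sets $\Omega_1,\dots,\Omega_n$ of diameter at most $\delta$ whose translates $R\Omega_i$ partition $\V_{d,N}$.
For $X\in\K^{d\times N}$ of rank $d$, define $R(X)$ and $i(X)$ by $\Pol(X)\in R(X)\Omega_{i(X)}$.
With $G':=G_{\eps/2}$, let $\mathcal I$ be the law of the triple
\begin{equation*}
\bigl(i(G),\ i(G'),\ R(G)^{-1}R(G')\bigr).
\end{equation*}
Frames $U_1,\dots,U_n$ of any common size define a symmetric map $F(X):=R(X)U_{i(X)}$, and their objective value in \eqref{eq:res} is exactly $\NS_{\eps/2}(F)$.
By \eqref{eq:noise-lower},
\begin{equation*}
\res_m(\mathcal I)\gtrsim\Psi_{d,m}(\eps/2)\ge\tfrac12\Psi_{d,m}(\eps),
\end{equation*}
whatever the values of $N$ and $\delta$.

To bound the relaxed value, choose $Y_i\in\Omega_i$.
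The corresponding map is within $\delta$ of the polar factor on $\K^{d\times N}$, so
\begin{equation*}
\sdp(\mathcal I)^{1/2}\le\Bigl(1-\frac1d\,\E\Real\tr\bigl(\Pol(G)\Pol(G')^*\bigr)\Bigr)^{1/2}+2\delta .
\end{equation*}
As $N\to\infty$, the law of large numbers shows that $GG^*/N$ and $G'(G')^*/N$ tend to $I_d$, while $G(G')^*/N$ tends to $(1-\eps/2)I_d$.
By bounded convergence, the expression in parentheses tends to $\eps/2$.
Thus $\sdp(\mathcal I)\le\eps$ for large $N$ and small $\delta$, which completes the proof.
\end{proof}

\section{Proof of Corollary~\ref{cor:SO}}
\label{sec:SO}

For a real frame $Y$, let $\wedge Y$ be the exterior product of its rows.
This is a unit vector, and $\wedge(RY)=(\det R)\,{\wedge Y}$ for orthogonal $R$.
We claim that frames of the same size satisfy
\begin{equation}
\|{\wedge Y}-{\wedge Y'}\|^2\le2\,\|Y-Y'\|^2 .
\label{eq:wedge}
\end{equation}
With $A:=Y(Y')^{\mathsf T}$, this says that $1-\det A\le2\tr(I-A)$.
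The eigenvalues $\mu_l$ of $A$ lie in the closed unit disc, so the claim is clear if $\tr(I-A)\ge1$.
Otherwise all real eigenvalues are positive, and
\begin{equation*}
\det A=\prod_l|\mu_l|\ge1-\sum_l(1-|\mu_l|)\ge1-\tr(I-A).
\end{equation*}

For the lower bound, apply Theorem~\ref{thm:main} over $\R$ with $d-1$ rows and rank $d$, a case with $q=2$.
It gives an instance $\mathcal I$ with $\sdp(\mathcal I)\le\eps/3$ and $\res_d(\mathcal I)\gtrsim\eps\log(1/\eps)$.
Replace each measurement $R$ by the block diagonal matrix $R\oplus\det R\in SO(d)$.
If $(Y_i)$ is an optimal relaxed solution of $\mathcal I$, then by \eqref{eq:wedge} the block diagonal frames $Y_i\oplus{\wedge Y_i}$ have objective value at most $\eps$ in the new instance.
Conversely, the first $d-1$ rows of any solution in $SO(d)$ form a rank $d$ solution of $\mathcal I$.
The new residual is therefore at least $\frac{d-1}{d}\res_d(\mathcal I)$, which proves the lower bound.

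For the upper bound, suppose first that $d=2$.
Send a frame with rows $y,y'$ to the complex unit vector $(y+\mathrm iy')/\sqrt2$, and identify $SO(2)$ with $U(1)$.
This preserves objective values, so the claim follows from Theorem~\ref{thm:main} for $U(1)$.

Now let $d\ge3$.
Theorem~\ref{thm:main} provides real frames $V_i\in\V_{d,d+1}$ with objective value $O(\eps\log(1/\eps))$.
Let $\nu_i$ be the last row that completes $V_i$ to an element of $SO(d+1)$.
It is the Hodge dual of $\wedge V_i$, so \eqref{eq:wedge} gives $\|\nu_i-\nu_j\|^2\le2\|V_i-RV_j\|^2$ for every $R\in SO(d)$.

Choose $e$ uniformly on $\mathbb S^d$, and let $H_i$ be the reflection of $\R^{d+1}$ that exchanges $\nu_i$ and $e$.
The rows of $V_iH_i$ form an orthonormal basis of $e^\perp$ whose orientation does not depend on $i$.
Expressed in one fixed orthonormal basis with this orientation, they form matrices $U_i\in SO(d)$.
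The reflection $H_i$ has unit normal $\omega_i:=(\nu_i-e)/\|\nu_i-e\|$, and hence
\begin{equation*}
\|U_i-RU_j\|-\|V_i-RV_j\|\le\|H_i-H_j\|\le4\|\omega_i-\omega_j\|\le\frac{8\,\|\nu_i-\nu_j\|}{\|\nu_i-e\|}.
\end{equation*}
The function $x\mapsto\|\nu_i-x\|^{-2}$ is superharmonic on $\R^{d+1}$ for $d\ge3$, so $\E\|\nu_i-e\|^{-2}\le1$.
Therefore $\E\|U_i-RU_j\|^2\lesssim\|V_i-RV_j\|^2$.
Averaging over the triples $(i,j,R)$ proves the upper bound.

\begin{thebibliography}{99}

\bibitem{AP}
L.~D. Abreu and P.~Patil,
\emph{Non-asymptotic bounds for the average singular value of a complex Gaussian matrix},
arXiv:2609.07802, 2026.

\bibitem{BBS}
A.~S. Bandeira, N.~Boumal, and A.~Singer,
\emph{Tightness of the maximum likelihood semidefinite relaxation for angular synchronization},
arXiv:1411.3272, 2014.

\bibitem{BKS}
A.~S. Bandeira, C.~Kennedy, and A.~Singer,
\emph{Approximating the little Grothendieck problem over the orthogonal and unitary groups},
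Math. Program. 160 (2016), 433--475.

\bibitem{BSS}
A.~S. Bandeira, A.~Singer, and D.~A. Spielman,
\emph{A Cheeger inequality for the graph connection Laplacian},
SIAM J. Matrix Anal. Appl. 34 (2013), 1611--1630.

\bibitem{BD}
J.~Baslingker and B.~Dan,
\emph{On the monotonicity of average singular values of complex Gaussian random matrices},
arXiv:2608.27532, 2026.

\bibitem{BKPTW}
A.~Berger, W.~Kuszmaul, A.~Polak, J.~Tidor, and N.~Wein,
\emph{Memoryless worker-task assignment with polylogarithmic switching cost},
Proc. ICALP, 2022.

\bibitem{Bhatia}
R.~Bhatia, \emph{Matrix Analysis}, Springer, 1997.

\bibitem{Borell}
C.~Borell,
\emph{Geometric bounds on the Ornstein--Uhlenbeck velocity process},
Z. Wahrsch. Verw. Gebiete 70 (1985), 1--13.

\bibitem{BBN}
J.~Bourgain, H.~Brezis, and H.-M. Nguyen,
\emph{A new estimate for the topological degree},
C. R. Math. Acad. Sci. Paris 340 (2005), 787--791.

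\bibitem{BOV}
J.~Bri\"et, F.~M. de~Oliveira~Filho, and F.~Vallentin,
\emph{The positive semidefinite Grothendieck problem with rank constraint},
Proc. ICALP, 2010.

\bibitem{BM}
S.~Burer and R.~D.~C. Monteiro,
\emph{A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization},
Math. Program. 95 (2003), 329--357.

\bibitem{CD}
Z.~Chen and J.~J. Dongarra,
\emph{Condition numbers of Gaussian random matrices},
SIAM J. Matrix Anal. Appl. 27 (2005), 603--620.

\bibitem{Edelman}
A.~Edelman,
\emph{Eigenvalues and condition numbers of random matrices},
SIAM J. Matrix Anal. Appl. 9 (1988), 543--560.

\bibitem{Enflo}
P.~Enflo,
\emph{On the nonexistence of uniform homeomorphisms between $L_p$-spaces},
Ark. Mat. 8 (1969), 103--105.

\bibitem{FS}
U.~Feige and G.~Schechtman,
\emph{On the optimality of the random hyperplane rounding technique for MAX CUT},
Random Structures Algorithms 20 (2002), 403--440.

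\bibitem{Forrester}
P.~J. Forrester, \emph{Log-Gases and Random Matrices}, Princeton University Press, 2010.

\bibitem{GZ}
C.~Gao and A.~Y. Zhang,
\emph{Optimal orthogonal group synchronization and rotation group synchronization},
arXiv:2109.13491, 2021.

\bibitem{GW}
M.~X. Goemans and D.~P. Williamson,
\emph{Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming},
J. ACM 42 (1995), 1115--1145.

\bibitem{Hutnik1}
O.~Hutn\'{\i}k,
\emph{Dimension monotonicity in Laguerre ensembles I: fractional moments and shape transitions in the unitary case},
arXiv:2608.12147, 2026.

\bibitem{Hutnik2}
O.~Hutn\'{\i}k,
\emph{Dimension monotonicity in Laguerre ensembles II: average singular values and the rectangularity transition in the orthogonal case},
arXiv:2608.12151, 2026.

\bibitem{HNPTW}
Y.~Hwang, J.~Neeman, O.~Parekh, K.~Thompson, and J.~Wright,
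\emph{Unique Games hardness of Quantum Max-Cut, and a conjectured vector-valued Borell's inequality},
Proc. SODA, 2023.

\bibitem{Krengel}
U.~Krengel, \emph{Ergodic Theorems}, de Gruyter, 1985.

\bibitem{Kuszmaul}
W.~Kuszmaul,
\emph{Strongly history-independent storage allocation: new upper and lower bounds},
Proc. FOCS, 2023.

\bibitem{MB}
A.~D. McRae and N.~Boumal,
\emph{Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs},
SIAM J. Optim. 34 (2024), 1427--1454.

\bibitem{NR}
I.~Newman and Y.~Rabinovich,
\emph{A lower bound on the distortion of embedding planar metrics into Euclidean space},
Discrete Comput. Geom. 29 (2003), 77--81.

\bibitem{Nguyen}
H.-M. Nguyen,
\emph{Some new characterizations of Sobolev spaces},
J. Funct. Anal. 237 (2006), 689--720.

\end{thebibliography}

\end{document}
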